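# Adversarial Bandits with Partially Ordered Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $K$-armed adversarial bandit problem in which each action may depend only on the feedback of the rounds that precede it in a given partial order. Delayed feedback, batched feedback and multi-agent learning with a fixed communication schedule are special cases. Gatmiry and Schneider (2024) characterized the full-information regret for every partial order, but tight rates for bandit feedback were known only for particular families. We show that, for every partial order on $T$ rounds and every $K\ge2$, the minimax regret is

$$\max_{U}\ \frac{|U|}{\sqrt{\min\{\operatorname{ht}(U),\,1+\deg(U)/K\}}}$$

up to a factor polylogarithmic in $T$. Here $U$ ranges over nonempty sets of rounds, $\operatorname{ht}(U)$ is the size of the longest chain in $U$, and $\deg(U)$ is the average number of predecessors within $U$. The upper bound combines minimax duality, a multi-scale posterior sampling algorithm and a block version of Dilworth's theorem.

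## 1 Introduction

Many learning systems make decisions without seeing their whole history. A clinical trial enrolls patients before earlier outcomes are known. A recommender system runs on several servers, each of which sees its own clicks at once and the other servers' clicks only after synchronizing. When observations can be stored and forwarded, the relation "the outcome of decision $s$ is available at decision $t$" is a partial order (Lamport, 1978).

Gatmiry and Schneider (2024) call such orders *transitive temporal feedback graphs*. For prediction with $K$ experts, they determined the optimal regret on every such graph up to a factor $O(\sqrt{\log K})$. Their algorithm splits the order into chains and runs a separate learner on each. With full information, little is gained by pooling data across chains.

Bandit feedback is different, because chains can share the work of exploration. A separate bandit learner on each chain pays $\sqrt K$ times the full-information regret. A single pooled learner explores efficiently, but reacts only as fast as data can be pooled. Both can be polynomially suboptimal, even for servers that synchronize periodically. In a general order, pooling may be possible at many time scales, with different groups of rounds at each scale.

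We determine the minimax bandit regret for every partial order, up to logarithmic factors. It is the sum of two terms. One measures how many rounds can be packed into a few layers of mutually uninformed decisions. The other measures how many rounds can be left with only a few observations each.

### 1.1 Related work

**Temporal feedback graphs.** The closest work is that of Gatmiry and Schneider (2024). Our first lower bound is a simple case of their construction with correlated losses. Our second is a bandit counterpart of their bound with independent losses. Li and Li (2026) showed that, without transitivity, the chain-based upper bound can be loose by an unbounded factor. Both papers assume full information.

**Delayed and cooperative bandits.** For a constant delay $d$, the optimal regret is $\tilde\Theta(\sqrt{(K+d)T})$ (Cesa-Bianchi et al., 2016). Thune et al. (2019) and Zimmert and Seldin (2020) treat variable delays. These problems correspond to interval orders, in which all feedback arrives at one place. Cesa-Bianchi et al. (2016) and Bar-On and Mansour (2019) study networks of agents that face a common loss vector. Qiu et al. (2026) allow heterogeneous losses but charge each agent the network average. In our problem every decision has its own loss vector and is charged its own loss.

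**Techniques.** We pass to a Bayesian problem by duality, as in Bubeck et al. (2015). We then charge regret to the movement of a posterior, following Russo and Van Roy (2016) and Lattimore and Szepesvári (2019). Our slowly changing samples use a coupling similar to the shrinking dartboard of Geulen et al. (2010). The comparison with the best of a random sample is in the spirit of Clarkson (1995). Small pools of sampled experts appear in Peng and Zhang (2023), and dyadic intervals in Daniely et al. (2015). Our decomposition uses the auxiliary order of Fox and Pham (2024), which relates two elements when many others lie between them.

### 1.2 Organization of the paper and our contributions

Section 2 defines the problem. Sections 3 and 4 give the lower and upper bounds, and Section 5 evaluates them on three families. Proofs of the theorems are in the appendix. We make the following contributions.

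(i) We characterize the minimax regret of adversarial bandits on every partial order, for every number of arms, up to a polylogarithmic factor.

(ii) We show that any partial order decomposes into few chains of blocks, unless it contains a large set with few comparable pairs. This also lets us approximate the minimax regret in polynomial time.

(iii) We derive explicit rates for heterogeneous agents that synchronize periodically or communicate over a network.

## 2 Problem setting

Let $\prec$ be a strict partial order on $[T]=\{1,\dots,T\}$, where $T\ge2$. Rounds are numbered so that $s\prec t$ implies $s<t$, and the learner knows the order. There are $K\ge2$ arms. An oblivious adversary fixes losses $\ell_t(a)\in[0,1]$.

**Definition 2.1 (policy).** A policy chooses each action $a_t\in[K]$ as a function of the feedback $(a_s,\ell_s(a_s))_{s\prec t}$ and of a random seed shared by all rounds.

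The minimax regret is

$$R^*=\inf_{\text{policies}}\ \sup_\ell\ \Big(\mathbb E\sum_{t}\ell_t(a_t)-\min_a\sum_{t}\ell_t(a)\Big).$$

A *chain* is a set of pairwise comparable rounds, and an *antichain* is a set of pairwise incomparable rounds. For nonempty $U\subseteq[T]$, let $\operatorname{ht}(U)$ be the largest size of a chain in $U$. Let $e(U)$ be the number of pairs $s\prec t$ in $U$, and put $\deg(U)=e(U)/|U|$. Define

$$\mathsf F=\max_U\frac{|U|}{\sqrt{\operatorname{ht}(U)}},\qquad \mathsf B=\max_U\frac{|U|}{\sqrt{1+\deg(U)/K}}.$$

The expression in the abstract equals $\max\{\mathsf F,\mathsf B\}$. For a total order with $K\le T$, we have $\mathsf F=\sqrt T$ and $\mathsf B=\Theta(\sqrt{KT})$.

## 3 Lower bounds

Both bounds use losses that vanish outside a chosen set $U$.

**Theorem 3.1 (Correlated losses).** For every partial order, $R^*\ge\mathsf F/(2\sqrt2)$.

The proof, in Appendix A.1, divides $U$ into antichains and gives all rounds of an antichain the same random loss vector. It applies even under full information.

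**Theorem 3.2 (Independent losses).** For every partial order, $R^*\ge\mathsf B/64$.

The proof is in Appendix A.2. A typical round of $U$ sees $O(\deg(U))$ informative samples, spread over $K$ arms. It cannot identify an arm whose advantage is a small multiple of $(1+\deg(U)/K)^{-1/2}$.

## 4 ProbeTS: a multi-scale posterior sampling algorithm

If $K>T$, then $\mathsf B\ge T/\sqrt2$ and every policy is optimal up to a constant. We therefore assume $K\le T$, and write $\lambda=\log_2(2T)$.

By the minimax theorem, it suffices to handle a known prior on binary losses (Appendix A.5). Let $A^*$ be a best arm with probability $1-1/T$, and an independent uniform arm otherwise. Every posterior probability of $\{A^*=a\}$ is then at least $T^{-2}$.

Lemma A.1 partitions the rounds into at most $\lambda$ *classes*. Each class is a disjoint union of $w$ chains of a common length $L$, where $L$ is a power of two and $w\sqrt L\le\sqrt2\,\mathsf F$. We run a separate copy of the algorithm on each class, with parameters

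$$\gamma=\frac1{816\lambda},\qquad J=\Big\lceil\frac{288\lambda}{\gamma}\Big\rceil,\qquad\delta=C_1\lambda^3\sqrt L,$$

where $C_1$ is a sufficiently large absolute constant. If $L<\delta$, the algorithm plays arbitrarily.

**Segments.** Halving each chain repeatedly gives its dyadic *segments*. A segment is *long* if its length is at least $\delta$. Let $D\le\lambda$ be the number of lengths of long segments. A long segment $I$ of length $\tau$ has the following *probes*:

- one *baseline* probe, numbered $0$;
- $J$ *reference* probes, numbered $1,\dots,J$;
- $n_\tau=L/\tau$ *test* probes.

**Probes.** The algorithm maintains a distribution $q_t$ over arms. For $t\in I$, put

$$\mu_{I,t}(a)=\min_{s\in I,\,s\le t}q_s(a),\qquad \mu_I=\mu_{I,\max I}.$$

At the first round $s$ of $I$, each probe independently draws $a\sim q_s$ and then $u$ uniformly from $(0,q_s(a)]$. At round $t\in I$, it proposes $a$ if $u\le\mu_{I,t}(a)$. Otherwise it proposes a fresh sample from the distribution proportional to $q_t-\mu_{I,t}$. The probe *completes on* $a$ if $u\le\mu_I(a)$. In that case it has proposed $a$ throughout $I$.

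**Owners and records.** Each round independently draws an *owner*. Each probe of each long segment containing the round is chosen with probability

$$\rho_\tau=\frac{\gamma}{D(J+1+n_\tau)},$$

where $\tau$ is the length of the segment. With the remaining probability $1-\gamma$, the owner is the *master* of the round's chain. For probe $i$ of $I$ and any arm $a$, define

$$\hat\ell_{I,i}(a)=\frac1{\rho_\tau}\sum_{t\in I\text{ owned by this probe}}\ell_t(a).$$

The *record* of $I$ lists $(i,a,\hat\ell_{I,i}(a))$ for every probe $i$ that completes on some arm $a$.

**Masters.** Each master runs Exp3.S (Auer et al., 2002) for $L$ rounds on the $D(J+1)$ meta-arms $(\tau,j)$, $0\le j\le J$. Meta-arm $(\tau,j)$ follows probe $j$ of the current segment of length $\tau$.

> **Algorithm 1: ProbeTS, at round $t$**
>
> 1. Let $\mathcal F_t$ be generated by the records of all long segments $I$ in the class with $\max I\prec t$. Compute $p_t(a)=\mathbb P(A^*=a\mid\mathcal F_t)$.
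> 2. If $t$ is first in its chain, set $\tilde p_t=p_t$. Otherwise let $s$ be the previous round in the chain. For each $a$, set $\tilde p_t(a)=\tilde p_s(a)$ if $p_t(a)/\tilde p_s(a)\in[1/2,2]$, and $\tilde p_t(a)=p_t(a)$ if not.
> 3. Set $q_t=\tilde p_t/\|\tilde p_t\|_1$ and compute the proposals of the probes.
> 4. Let the master select a meta-arm and adopt its proposal.
> 5. Play the owner's proposal. Give the master the observed loss if it owns $t$, and zero otherwise.

The definition is inductive in $t$. By transitivity, every record used in step 1 can be computed from the seed and the feedback available at $t$.

**Theorem 4.1.** There is an absolute constant $C$ such that, for every partial order and every prior on binary losses, ProbeTS has Bayesian regret at most $C\lambda^9(\mathsf F+\mathsf B)$. Consequently, for every $K\ge2$,

$$\frac1{64}\max\{\mathsf F,\mathsf B\}\le R^*\le C\,(\mathsf F+\mathsf B)\log_2^9(2T).$$

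**Proof sketch.** On each long segment, we ask whether an arm is much better or much worse than the best reference. If $A^*$ and a posterior sample answer differently on many segments, the test probes reveal information about $A^*$. We arrange the segments into chains of blocks along which this information accumulates. The counts for $A^*$ and for a posterior sample then agree up to a constant factor and an additive $\tilde O(w+\mathsf B/\sqrt L)$.

By symmetry, a posterior sample is much worse than the best reference at least $J$ times as often as it is much better. The same is therefore nearly true of $A^*$. On segments where $A^*$ is much worse, the master gains by following the best reference. These gains pay for exploration and for the segments on which $A^*$ is much better. The remaining regret is $\tilde O(\delta(w+\mathsf B/\sqrt L))=\tilde O(\mathsf F+\mathsf B)$. Appendices A.3–A.5 give the details.

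**Gap between upper and lower bounds.** The ratio of the bounds is $O(\log^9T)$, and we have not optimized the exponent. The worst-case policy comes from the minimax theorem, and we do not claim that it is computationally efficient. The value $R^*$ can be approximated within a polylogarithmic factor in polynomial time (Appendix A.6).

## 5 Examples

Assume $K\le T$. Taking $U=[T]$ gives $\mathsf B\ge\sqrt{KT/2}$. Conversely, suppose each round is incomparable with at most $\sigma-1$ earlier rounds. Then every $U$ with $|U|\ge4\sigma$ has $\deg(U)\ge|U|/4$, so it contributes at most $2\sqrt{KT}$ to $\mathsf B$.

### 5.1 Arbitrary delays

Let $s\prec t$ when $s+d_s<t$, where $d_s\ge0$. A round and the earlier rounds incomparable with it form an antichain, so we may take $\sigma\le\mathsf F$. Thus, for each individual delay sequence,

$$R^*=\tilde\Theta\big(\sqrt{KT}+\mathsf F\big).$$

For a constant delay $d<T$, we have $\mathsf F=\Theta(\sqrt{(d+1)T})$, which recovers the known rate.

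### 5.2 Periodic synchronization

Suppose $N$ agents act for $H$ steps, so that $T=NH$. Each sees its own feedback at once, and all feedback is pooled every $m\le H$ steps. Then $\mathsf F=N\sqrt H$, and we may take $\sigma=Nm$.

A set of size $Nx$ has $\deg(U)\ge(x-1)/2$, by convexity over the agents. For $x\le4m$, it therefore contributes $O(N\min\{m,\sqrt{Km}\})$ to $\mathsf B$. One full period attains this order. Hence

$$R^*=\tilde\Theta\Big(N\sqrt H+\sqrt{KNH}+N\min\{m,\sqrt{Km}\}\Big).$$

The cost of isolation is that of a single period, however many periods there are.

For $N=K=m$ and $H=K^2$, the rate is $\tilde\Theta(T^{2/3})$. Separate learners have regret of order $N\sqrt{KH}=T^{5/6}$. Updating only at synchronizations gives order $N\sqrt{mH}=T^{5/6}$ as well.

### 5.3 Communication networks

Let $N$ agents act for $H$ steps on a graph, with $(u,s)\prec(v,t)$ when $s+\operatorname{dist}(u,v)<t$. Suppose all balls of radius $r$ have the same size $V_r$. Then

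$$R^*=\tilde\Theta\Big(N\sqrt H+N\max_{1\le r\le H}\min\big\{r,\sqrt{Kr/V_r}\big\}\Big).$$

Indeed, $\mathsf F=N\sqrt H$. The first $r$ steps form a set with $\deg(U)\le rV_r$, which gives the lower bound.

For the upper bound, sets with $|U|<10N$ contribute $O(\mathsf F)$. Otherwise put $r=\lfloor|U|/(10N)\rfloor$. Let $x_v$ be the number of rounds of agent $v$ in $U$, and put $x'_v=(x_v-4r-1)_+$. Then $\sum_vx'_v\ge|U|/2$, and

$$2e(U)\ge\sum_{\operatorname{dist}(u,v)\le2r}x'_ux'_v\ge\frac1{V_r}\sum_c\Big(\sum_{\operatorname{dist}(c,v)\le r}x'_v\Big)^2\ge\frac{V_r|U|^2}{4N}.$$

So $\deg(U)\ge rV_r$ and $|U|\le20Nr$, as required.

## 6 Conclusion and future research

The minimax regret of adversarial bandits under any partial order of feedback is determined, up to logarithmic factors, by the heights and average degrees of its subsets. Natural next steps are to attain this rate with an efficient policy and to find the exact logarithmic factors. It also remains to understand adaptive adversaries and orders that are not known in advance.

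## A Appendix

**Notation.** We write $\ell_I(a)=\sum_{t\in I}\ell_t(a)$. All implicit constants are absolute. For a partial order $\mathcal Q$, let $b_k(\mathcal Q)$ be the largest size of a subset $U$ with $\deg(U)\le k$. By the definition of $\mathsf B$,

$$b_k([T])\le\mathsf B\sqrt{1+k/K}.\tag{1}$$

### A.1 Proof of Theorem 3.1

Fix $U$. Let $U_i$ consist of the $t\in U$ for which the longest chain of $U$ ending at $t$ has size $i$. Draw independent fair bits $X_i$. On $U_i$, give arm 1 loss $X_i$ and all other arms loss $1-X_i$. All losses outside $U$ are zero.

By transitivity, the action at $t\in U_i$ depends only on the seed and on $X_1,\dots,X_{i-1}$. The learner's expected loss is therefore $|U|/2$. By the Khintchine and Cauchy–Schwarz inequalities, the expected regret is

$$\mathbb E\Big|\sum_i|U_i|\big(X_i-\tfrac12\big)\Big|\ge\frac1{2\sqrt2}\Big(\sum_i|U_i|^2\Big)^{1/2}\ge\frac{|U|}{2\sqrt{2\operatorname{ht}(U)}}.\qquad\blacksquare$$

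### A.2 Proof of Theorem 3.2

We apply the change of measure of Auer et al. (2002) to each round separately. Fix $U$, and let $U'$ be the set of its rounds with at most $2\deg(U)$ predecessors in $U$. Then $|U'|\ge|U|/2$. Put $\varepsilon=\frac18(1+\deg(U)/K)^{-1/2}$.

Under $\mathbb P_0$, the losses on $U'$ are independent fair bits and all other losses are zero. The law $\mathbb P_a$ is the same, except that arm $a$ has mean $1/2-\varepsilon$ on $U'$.

Fix $t\in U'$, and let $N_a$ count the plays of $a$ in rounds $s\in U'$ with $s\prec t$. The predecessors of $t$ form a downward closed set, so the chain rule applies to their feedback. The relative entropy between the laws of the seed and this feedback under $\mathbb P_0$ and $\mathbb P_a$ is at most $4\varepsilon^2\mathbb E_0N_a$. Pinsker's and Jensen's inequalities give

$$\frac1K\sum_a\mathbb P_a(a_t=a)\le\frac1K+2\varepsilon\sqrt{\deg(U)/K}\le\frac34.$$

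For a uniformly random $a$, the expected regret is thus at least $\varepsilon|U'|/4\ge\varepsilon|U|/8$. ∎

### A.3 Auxiliary lemmas on partial orders

**Lemma A.1.** The rounds can be partitioned into at most $\lambda$ classes as follows. Each class is a disjoint union of $w$ chains of length $L$, where $L$ is a power of two and $w\sqrt L\le\sqrt2\,\mathsf F$.

*Proof.* Go through the powers of two $L\le T$ in decreasing order. Remove chains of exactly $L$ rounds for as long as possible, and let them form a class. This class has $wL$ rounds and height less than $2L$, so $\mathsf F\ge wL/\sqrt{2L}$. ∎

An *$h$-tower* is a sequence of nonempty *blocks*, each of size at most $h$, such that every element of a block precedes every element of the next block.

**Lemma A.2.** Let $\mathcal Q$ be a partial order with at most $T$ elements, and let $h\ge1$ be an integer. Then $\mathcal Q$ can be partitioned into a leftover set $\mathcal Q_0$ and $M$ $h$-towers with

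$$|\mathcal Q_0|+hM\le8\lambda^2b_{2h}(\mathcal Q).$$

*Proof.* Put $b=2\lambda b_{2h}(\mathcal Q)$. Suppose $U\subseteq\mathcal Q$ has fewer than $h$ of its elements strictly between any two of its elements. We claim that $|U|\le b$.

Let $U_0=U$, and let $U_{i+1}$ consist of the elements of $U_i$ with at least $2h$ predecessors in $U_i$. The number of triples $x\prec y\prec z$ in $U_i$ is at least $2h\,e(U_{i+1})$ and at most $h\,e(U_i)$. Hence $e(U_{i+1})\le e(U_i)/2$. For $i=\lceil2\log_2T\rceil$ we get $e(U_i)=0$, and so $U_{i+1}=\emptyset$. Thus $U$ is the union of at most $2\lambda$ sets $U_i\setminus U_{i+1}$. Each has size at most $b_{2h}(\mathcal Q)$, which proves the claim.

Now remove towers greedily while the remaining set $V$ has at least $2b$ elements. Write $x\ll y$ if at least $h$ elements $z\in V$ satisfy $x\prec z\prec y$. This is a strict partial order on $V$, and its antichains have size at most $b$ by the claim. Layering by height shows that it has a chain $x_1\ll\dots\ll x_r$ with $r\ge|V|/b$.

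Choose $h$ elements between each consecutive pair of this chain. They form an $h$-tower of size

$$h(r-1)\ge\frac{h|V|}{2b}.$$

In particular, $h\le2b$ if any tower is removed. Each removal multiplies $|V|$ by at most $e^{-h/(2b)}$, so $h(M-1)\le2b\ln T$. Therefore $|\mathcal Q_0|+hM\le2b(2+\ln T)\le4\lambda b$. ∎

Until the end of Appendix A.4, fix a class with $L\ge\delta$, and put

$$S=w+\mathsf B/\sqrt L.$$

Let $\mathcal Q_\tau$ be the set of its segments of length $\tau$, ordered by $I\prec I'$ when $\max I\prec\min I'$.

**Lemma A.3.** Let $\tau\ge\sqrt L$ and $h=\lceil K/n_\tau\rceil$. Then $\mathcal Q_\tau$ can be partitioned into a leftover set $\mathcal Q_0$ and $M$ $h$-towers with $|\mathcal Q_0|+hM=O(\lambda^2S)$.

*Proof.* If $h=1$, use the $w$ chains. Otherwise $h\le2K\tau/L$, and by Lemma A.2 it suffices to prove $b_{2h}(\mathcal Q_\tau)=O(S)$.

Let $\mathcal U\subseteq\mathcal Q_\tau$ satisfy $\deg(\mathcal U)\le2h$ and $|\mathcal U|\ge4w$. Delete its first and last member on each chain. The remaining family $\mathcal U'$ has $|\mathcal U'|\ge|\mathcal U|/2$. For $I\in\mathcal U'$, let $I_-$ and $I_+$ be the previous and next members of $\mathcal U$ on its chain. Both maps are injective.

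If $s\prec t$ with $s\in I\in\mathcal U'$ and $t\in I'\in\mathcal U'$, then $I_-\prec I'_+$. This includes the case $I=I'$. The union $U$ of $\mathcal U'$ therefore satisfies

$$e(U)\le\tau^2e(\mathcal U)\le4h\tau|U|.$$

By (1), $|U|\le\mathsf B\sqrt{1+8\tau^2/L}\le3\mathsf B\tau/\sqrt L$. Hence $|\mathcal U|\le6\mathsf B/\sqrt L$. ∎

### A.4 Auxiliary lemmas on posterior sampling

We first record the independence properties of the algorithm. The pair $(\ell,A^*)$, the owners, the seeds of the individual probes and the seeds of the masters are mutually independent. No record or probe proposal depends on a master's seed.

For a long segment $I$, let $\mathcal H_I$ be generated by $\ell$, $A^*$, all owners, and the probe seeds of all segments $I'$ with $\max I'<\max I$. A record enters a posterior only after its segment has ended. Thus $q_t$ is $\mathcal H_I$-measurable for all $t\in I$, while the seeds of $I$ are independent of $\mathcal H_I$. This gives the first of the following properties, and the other two are immediate from Algorithm 1.

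- **(P1)** Given $\mathcal H_I$, the probes of $I$ are independent. Each proposes an arm with law $q_t$ at round $t$, and completes on $a$ with probability $\mu_I(a)$.
- **(P2)** The owner of $t$ is independent of $(\ell,A^*,q_t)$.
- **(P3)** For all $t$ and $a$, we have $p_t(a)/4\le q_t(a)\le4p_t(a)$.

Let $\phi(x)=x\ln x$ and $d(x,y)=x\ln(x/y)-x+y$. Then

$$x/y\notin[1/2,2]\quad\Longrightarrow\quad\max\{x,y\}\le7\min\{d(x,y),d(y,x)\}.\tag{2}$$

Indeed, $d(x,y)/x\ge\ln2-1/2$ when $x\ge2y$, and $d(x,y)/y\ge(1-\ln2)/2$ when $x\le y/2$. Both constants exceed $1/7$, and the condition in (2) is symmetric.

If $Y$ is a conditional expectation of a positive random variable $X$, then

$$\mathbb E\,d(X,Y)=\mathbb E\phi(X)-\mathbb E\phi(Y),\qquad\mathbb E\frac{d(Y,X)}Y=\mathbb E\ln Y-\mathbb E\ln X.\tag{3}$$

We also use that $-\ln K\le\sum_a\phi(p(a))\le0$ for every distribution $p$.

**Lemma A.4.** On each chain $t_1\prec\dots\prec t_L$, we have $\mathbb E\sum_k\|q_{t_{k+1}}-q_{t_k}\|_1\le28\ln K$.

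*Proof.* For each $a$, the sequence $p_{t_k}(a)$ is a martingale. The times at which $\tilde p(a)$ is reset are stopping times, which we truncate at $t_L$. By (2), each reset changes $\tilde p(a)$ by at most $7d(\text{new value},\text{old value})$. By optional stopping and (3), the expectations of these bounds telescope. Summing over arms shows that $\tilde p$ has expected total variation at most $7\ln K$. Since $\|\tilde p_t\|_1\ge1/2$, normalization multiplies distances by at most 4. ∎

Let $\ell^{\rm m}_I(a)$ be the loss of $a$ on the rounds of $I$ owned by the master. Let $\mathcal E$ be the event that, for all long $I$, all probes $i$ and all arms $a$,

$$|\hat\ell_{I,i}(a)-\ell_I(a)|\le\delta,\qquad|\ell^{\rm m}_I(a)-(1-\gamma)\ell_I(a)|\le\delta.$$

**Lemma A.5.** If $C_1$ is large enough, then $\mathbb P(\mathcal E^c)\le T^{-3}$.

*Proof.* Condition on $\ell$. The first difference is a sum of independent centered terms bounded by $1/\rho_\tau$. Its variance is at most $\tau/\rho_\tau=O(\lambda^4L)$. Since $\delta\le\tau$, also $\delta/\rho_\tau=O(\lambda^4L)$. Bernstein's inequality bounds the failure probability by $2\exp(-\Omega(C_1^2\lambda^2))$. Hoeffding's inequality gives the same bound for the second difference. There are $O(T^2(J+T))$ inequalities, so a union bound finishes the proof. ∎

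Call a long segment $I$ *intact* if all its references complete. In that case, let $r_I$ be the smallest value of $\ell_I$ on their arms. For $x>0$, say that:

- arm $a$ *leads by $x$* on $I$ if $I$ is intact and $\ell_I(a)\le r_I-x$;
- arm $a$ *lags by $x$* on $I$ if $I$ is intact and $\ell_I(a)\ge r_I+x$.

With sums over all long segments, define

$$\alpha^+(x)=\mathbb E\sum_{I,a}\mu_I(a)\,\mathbf 1\{a\text{ leads by }x\text{ on }I\},\qquad\beta^+(x)=\mathbb E\sum_I\mathbf 1\{A^*\text{ leads by }x\text{ on }I\}.$$

Define $\alpha^-$ and $\beta^-$ in the same way with "lags" in place of "leads". All four functions are nonincreasing.

**Lemma A.6 (Symmetry).** For every $x>0$, we have $\alpha^+(x)\le\alpha^-(x)/J$.

*Proof.* Fix $I$. For $0\le j\le J$, let $W_j$ be the event that probes $0,\dots,J$ all complete and that the arm of probe $j$ has loss at least $x$ below that of each of the others. These events are disjoint, and they are equally likely by (P1).

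The contribution of $I$ to $\alpha^+(x)$ is $\mathbb P(W_0)$. Its contribution to $\alpha^-(x)$ is the probability that probe 0 completes on an arm that lags by $x$. This event contains $W_1,\dots,W_J$. ∎

**Lemma A.7 (Transfer).** For either sign and every $x>0$,

$$\beta^\pm(x+4\delta)\le16\,\alpha^\pm(x)+O(\lambda^5S),\qquad\alpha^\pm(x+4\delta)\le16\,\beta^\pm(x)+O(\lambda^5S).$$

*Proof.* We treat leading. The proof for lagging is the same, with the test below replaced by $\hat\ell_{I,i}(a)\ge\hat r_I+x+2\delta$.

*Step 1: reduction to one tower.* On an intact segment, let $\hat r_I$ be the smallest estimate recorded by a reference. For each test probe $i$ and every arm $a$, put

$$Y_{I,i}(a)=\mathbf 1\{I\text{ is intact and }\hat\ell_{I,i}(a)\le\hat r_I-x-2\delta\}.$$

Let $Y_I(a)$ be the average over test probes. On $\mathcal E$, it lies between the indicators that $a$ leads by $x+4\delta$ and that $a$ leads by $x$. There are at most $2T$ segments, so $\mathcal E^c$ changes each expected count by at most 1.

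Fix a length $\tau$, and put $n=n_\tau$ and $h=\lceil K/n\rceil$. Consider an $h$-tower $\mathcal B_1,\dots,\mathcal B_r$ in $\mathcal Q_\tau$. With sums over its segments, define

$$\alpha=\mathbb E\sum_{I,a}\mu_I(a)Y_I(a),\qquad\beta=\mathbb E\sum_IY_I(A^*).$$

We will show that

$$\beta\le16\alpha+O(h\lambda^2),\qquad\alpha\le16\beta+O(h\lambda^2).\tag{4}$$

The lemma then follows by summing over the towers of Lemma A.3 and over the at most $\lambda$ lengths. Each leftover segment contributes at most 1.

*Step 2: posteriors between blocks.* Let $\mathcal G_0$ be trivial. Let $\mathcal G_j$ be generated by the records of all long segments $I'$ such that $\max I'\preceq\max I$ for some $I\in\mathcal B_j$. Transitivity gives

$$\mathcal G_{j-1}\subseteq\mathcal F_t\subseteq\mathcal G_j\qquad\text{for }t\in I\in\mathcal B_j.$$

Put $g_j(a)=\mathbb P(A^*=a\mid\mathcal G_j)\ge T^{-2}$. By (3),

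$$\sum_{j,a}\mathbb E\,d(g_j(a),g_{j-1}(a))\le\ln K,\qquad\sum_{j,a}\mathbb E\frac{d(g_{j-1}(a),g_j(a))}{g_{j-1}(a)}\le2K\ln T.\tag{5}$$

For $I\in\mathcal B_j$, let $G_I(a)$ be the indicator that $p_t(a)/g_{j-1}(a)\in[1/2,2]$ for all $t\in I$. By (P3),

$$G_I(a)=1\quad\Longrightarrow\quad g_{j-1}(a)/8\le\mu_I(a)\le8g_{j-1}(a).\tag{6}$$

Let $\sigma$ be the first round of $I$ at which the ratio leaves $[1/2,2]$, or $\max I$ if there is none. Then $G_I(a)$ is $\mathcal F_\sigma$-measurable, and $\mu_I(a)\le4p_\sigma(a)$. Hence

$$\begin{aligned}\mathbb E\big[(\mu_I(a)+\mathbf 1\{A^*=a\})(1-G_I(a))\big]&\le5\,\mathbb E\big[p_\sigma(a)(1-G_I(a))\big]\\&\le35\,\mathbb E\,d(p_\sigma(a),g_{j-1}(a))\\&\le35\,\mathbb E\,d(g_j(a),g_{j-1}(a)).\end{aligned}$$

The second line uses (2). The third uses Jensen's inequality and $p_\sigma(a)=\mathbb E[g_j(a)\mid\mathcal F_\sigma]$. By (5), the terms with $G_I(a)=0$ contribute at most $35h\ln K$ to $\alpha+\beta$.

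*Step 3: an observable statistic.* Let $X_{I,i}(a)$ indicate that test probe $i$ of $I$ completes on $a$, and put

$$Z_j(a)=\sum_{I\in\mathcal B_j}\frac{G_I(a)}{n\,\mu_I(a)}\sum_iX_{I,i}(a)Y_{I,i}(a).$$

Each product $X_{I,i}(a)Y_{I,i}(a)$ can be read from the record of $I$, so $Z_j(a)$ is $\mathcal G_j$-measurable.

Given $\mathcal H_I$ and the reference seeds of $I$, the variables $A^*$, $g_{j-1}$, $G_I$, $\mu_I$ and $Y_{I,i}$ are fixed, and $X_{I,i}(a)$ has mean $\mu_I(a)$. Therefore

$$\beta':=\mathbb E\sum_{j,a}g_j(a)Z_j(a)=\mathbb E\sum_jZ_j(A^*)=\mathbb E\sum_IG_I(A^*)Y_I(A^*),$$

$$\alpha':=\mathbb E\sum_{j,a}g_{j-1}(a)Z_j(a)=\mathbb E\sum_{j,a}\sum_{I\in\mathcal B_j}g_{j-1}(a)G_I(a)Y_I(a).$$

By Step 2 and (6),

$$\beta'\le\beta\le\beta'+35h\ln K,\qquad\alpha'/8\le\alpha\le8\alpha'+35h\ln K.\tag{7}$$

Let $f_j(a)=\max\{g_j(a),g_{j-1}(a)\}$ if $g_j(a)/g_{j-1}(a)\notin[1/2,2]$, and $f_j(a)=0$ otherwise. Put $\Delta=\mathbb E\sum_{j,a}f_j(a)Z_j(a)$. Then

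$$\beta'\le2\alpha'+\Delta,\qquad\alpha'\le2\beta'+\Delta.\tag{8}$$

*Step 4: bounding $\Delta$.* Let $N_j(a)=\sum_{I\in\mathcal B_j}G_I(a)\sum_iX_{I,i}(a)$. By (P1) and (6), the exponential moment of the term for $I$, given $\mathcal H_I$, is at most $\exp(16n\,g_{j-1}(a))$. The terms for segments with smaller last round are $\mathcal H_I$-measurable. Successive conditioning gives

$$\mathbb E\exp\big(N_j(a)-16hn\,g_{j-1}(a)\big)\le1.$$

Hence, except with probability $T^{-4}$,

$$Z_j(a)\le\frac{8N_j(a)}{n\,g_{j-1}(a)}\le128h+\frac{32\ln T}{n\,g_{j-1}(a)}.$$

We always have $Z_j(a)\le8hT^2$, and there are at most $T^2$ pairs $(j,a)$. The exceptional events thus contribute at most $8h$ to $\Delta$. Applying (2) and (5) to the rest, and using $K/n\le h$, we obtain

$$\Delta\le8h+896h\ln K+\frac{448K\ln^2T}n=O(h\lambda^2).$$

Together with (7) and (8), this proves (4). ∎

### A.5 Proof of Theorem 4.1

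We use the following guarantee for Exp3.S (Auer et al., 2002, Section 8). For $k\ge2$ arms and horizon $L$, there is one tuning such that, on every fixed loss sequence in $[0,1]^k$, the expected regret against every arm sequence with $s$ constant pieces is $O(s\sqrt{kL\ln(kL)})$.

Here $k=D(J+1)=O(\lambda^3)$, so this regret is at most $s\delta$ when $C_1$ is large. After conditioning on everything except the masters' seeds, the losses of the meta-arms are fixed. We may therefore choose the comparison sequence as a function of all the conditioned variables.

Fix a class with $L\ge\delta$, and measure regret against $A^*$. Let $R_{\rm m}$ be the expected regret on the rounds owned by masters. Summing over the rounds of the class, put

$$\Gamma=\mathbb E\sum_t\big(\langle q_t,\ell_t\rangle-\ell_t(A^*)\big).$$

By (P1) and (P2), the expected regret on the class is $R_{\rm m}+\gamma\Gamma$.

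Put $\theta=68\lambda\delta$. Call a long segment *bad* if it is not intact or if $A^*$ leads on it by $14\delta$. Define

$$z=\mathbb E\,\#\{\text{bad segments}\},\qquad u=\alpha^-(10\delta),\qquad v=\beta^-(\theta).$$

**Step 1: bad segments.** A segment $I$ fails to be intact with probability at most $J\,\mathbb E(1-\|\mu_I\|_1)$. The quantity $1-\|\mu_I\|_1$ is at most the total variation of $q$ within $I$. By Lemma A.4, the expected number of such segments is $O(J\lambda^2w)=O(\lambda^4w)$. Lemmas A.7 and A.6 now give

$$z\le16\alpha^+(10\delta)+O(\lambda^5S)\le\frac{16u}J+O(\lambda^5S).\tag{9}$$

**Step 2: the cost of exploration.** Fix a chain and an arm $a$. Write $y_t=\ell_t(a)-\ell_t(A^*)$ and $y(I)=\sum_{t\in I}y_t$. For $\xi\in(0,1)$, let $k_\xi$ be the number of maximal intervals of the chain on which $q_t(a)>\xi$.

Each such interval is a disjoint union of at most $2\lambda$ segments. Keep halving any segment with $y(I)>3\theta$. Such a segment is long, and each split adds one piece. Therefore

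$$\sum_{t:\,q_t(a)>\xi}y_t\le3\theta\Big(2\lambda k_\xi+\#\{I\text{ long}:\mu_I(a)>\xi,\ y(I)>3\theta\}\Big).$$

Integrate over $\xi$ and sum over arms and chains. The left side then has expectation $\Gamma$. On each chain, $\sum_a\int k_\xi\,d\xi$ is at most one plus the total variation of $q$.

If $I$ is not bad and $y(I)>3\theta$, then $\ell_I(a)>r_I-14\delta+3\theta$, so $a$ lags by $2\theta$. Lemmas A.4 and A.7 give

$$\Gamma\le3\theta\big(O(\lambda^2w)+z+\alpha^-(2\theta)\big)\le3\theta\big(z+16v+O(\lambda^5S)\big).\tag{10}$$

**Step 3: the masters gain when $A^*$ lags.** Condition on everything except the masters' seeds, and assume $\mathcal E$. Let $z_0$ be the number of bad segments, and let $v_0$ be the number of segments on which $A^*$ lags by $\theta$. Among the latter, choose a family $\mathcal W$ of a single length with $|\mathcal W|\ge v_0/\lambda$.

Starting from the whole chains, halve a segment whenever it is bad or strictly contains a member of $\mathcal W$. This produces at most $w+z_0+\lambda|\mathcal W|$ pieces. Every member of $\mathcal W$ is a piece, since it is not bad.

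Follow the best reference on each long piece, and any meta-arm on each short piece. On the master's rounds, this sequence loses at most $16\delta$ against $A^*$ on each piece. On a member of $\mathcal W$, it loses at most $2\delta-\theta/2$. Exp3.S adds $\delta$ per piece, so the conditional regret of the masters is at most

$$17\delta\big(w+z_0+\lambda|\mathcal W|\big)-\frac\theta2|\mathcal W|\le17\delta(w+z_0-v_0).$$

Outside $\mathcal E$, the last bound holds with an extra $O(\delta T)$. Taking expectations and using Lemma A.5,

$$R_{\rm m}\le17\delta(z-v)+O(\delta w).\tag{11}$$

**Step 4: the masters gain when the baseline lags.** Fix a length $\tau$ of long segments. By (P1) and (P2), always following meta-arm $(\tau,0)$ has expected regret $(1-\gamma)\Gamma$ on the masters' rounds.

Modify this sequence on every segment of length $\tau$ where probe 0 completes on an arm that lags by $10\delta$. On such a segment, follow the best reference instead. On $\mathcal E$, each modification saves at least $(1-\gamma)10\delta-2\delta\ge3\delta$. It adds at most two pieces, so the net saving is at least $\delta$.

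By (P1), the expected number of modifications, summed over all lengths, is $u$. Averaging over the $D\le\lambda$ lengths and treating $\mathcal E^c$ as before,

$$R_{\rm m}\le(1-\gamma)\Gamma-\frac{\delta u}\lambda+O(\delta w).\tag{12}$$

**Step 5: combining the bounds.** Weight (11) by $1-\gamma$ and (12) by $\gamma$. Since $17(1-\gamma)\ge8$,

$$R_{\rm m}+\gamma\Gamma\le17\delta z-8\delta v-\frac{\gamma\delta u}\lambda+2\gamma\max\{\Gamma,0\}+O(\delta w).$$

We have $6\gamma\theta=\delta/2$. By (10), the term $2\gamma\max\{\Gamma,0\}$ is at most $\delta z/2+8\delta v+O(\delta\lambda^5S)$. The terms in $v$ cancel, and (9) gives

$$R_{\rm m}+\gamma\Gamma\le\Big(\frac{288}J-\frac\gamma\lambda\Big)\delta u+O(\delta\lambda^5S)\le O\big(\lambda^8(w\sqrt L+\mathsf B)\big).$$

A class with $L<\delta$ has regret at most $w\delta$ and satisfies the same bound. By Lemma A.1, the sum over all classes is $O(\lambda^9(\mathsf F+\mathsf B))$. Replacing $A^*$ by a best arm adds at most 1. This proves the Bayesian bound.

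**Step 6: from priors to the worst case.** With binary losses, there are finitely many loss arrays and finitely many deterministic policies. For every prior, fixing a suitable seed of ProbeTS gives a deterministic policy that meets the Bayesian bound. By von Neumann's minimax theorem, one mixture of deterministic policies meets it on every binary loss array.

For losses in $[0,1]$, add independent uniform variables $\zeta_t\in(0,1)$ to the seed, and run this policy on the losses $\mathbf 1\{\zeta_t\le\ell_t(a)\}$. Since $a_t$ is independent of $\zeta_t$, rounding preserves the learner's expected loss. By Jensen's inequality, it does not increase the expected loss of the best arm. The upper bound on $R^*$ follows, and Theorems 3.1 and 3.2 give the lower bound. ∎

### A.6 Computing the rate

The decomposition of Lemma A.1 takes polynomial time. A set $U$ meets a chain of length $L$ in at most $\sqrt{L\operatorname{ht}(U)}$ rounds. Hence

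$$\mathsf F\le\sum_{\text{classes}}w\sqrt L\le\sqrt2\,\lambda\mathsf F.$$

For each $h\le T$, run the greedy procedure of Lemma A.2 on $[T]$, always using a longest $\ll$-chain, until no tower can be removed. Let $\hat b_h$ be the smallest value of $|\mathcal Q_0|+hM$ seen during the run. Then $\hat b_h\le8\lambda^2b_{2h}([T])$.

Conversely, let $\deg(U)\le2h$, and suppose that $X$ elements of $U$ lie in the $M$ towers. If $X<|U|/2$, then $|U|\le2|\mathcal Q_0|$. Otherwise, counting comparable pairs within towers gives

$$X^2/M-hX\le2e(U)\le8hX,$$

so $|U|\le18hM$. Thus $b_{2h}([T])\le18\hat b_h$.

Finally, $\mathsf B$ is within a factor $\sqrt2$ of $\max_{1\le h\le T}b_{2h}([T])/\sqrt{1+2h/K}$. With Theorem 4.1, these estimates approximate $R^*$ within a polylogarithmic factor. ∎
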